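# Sampling well-conditioned sphere–simplex intersections in time exp(Õ(d^{1/3})), with a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** After an affine change of coordinates, the long-only portfolios of a given volatility form the intersection $\mathcal K$ of the unit sphere with a $d$-dimensional simplex. Bachelard, Chalkis, Fisikopoulos and Tsigaridas gave random walks and a volume heuristic for this non-convex set, without bounds on the total running time. For a simplex of condition number $\kappa$, we sample from $\mathcal K$ and approximate its volume, to accuracy $\epsilon$, in $\exp(d^{1/3}\,\mathrm{polylog}(d\kappa/\epsilon))$ real-arithmetic operations. Conversely, suppose that either task can be done in time $\exp(O(d^{1/3-\gamma}))$ for polynomially bounded $\kappa$. Then the spectral norm of every $N\times N\times N$ tensor can be approximated within any constant factor in time $\exp(N^{1-3\gamma+o(1)})$, contrary to the conjectured hardness of tensor PCA. Under the randomized Exponential Time Hypothesis alone, the exponent is at least $1/4$.

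## 1 Introduction

We study a geometric problem that comes from financial economics. Given a simplex $\Delta\subset\mathbb R^d$, we want a uniform point of
$$\mathcal K=\mathcal S_{d-1}\cap\Delta$$
and an estimate of its $(d-1)$-dimensional volume. The set may be disconnected, and its components may have narrow necks. We ask how fast any algorithm for these tasks can be.

### 1.1 Financial background

A long-only portfolio is a point of the canonical simplex, and its variance is a positive definite quadratic form. Bachelard et al. [2] test the low-volatility anomaly by comparing random portfolios from several level sets of this form. An affine map turns each level set into a set $\mathcal K$.

They give two great-circle walks for sampling a component, and they weigh the components by a heuristic annealing scheme. They state no convergence rate. They name bottlenecks as the main limitation of the method and suggest trying stronger samplers.

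### 1.2 Related work and computational challenges

Polynomial-time sampling is known for convex bodies [11] and for boundaries of convex bodies of bounded curvature [7]. Vempala and Wibisono [22] treat non-convex bodies, at a cost that depends on the Poincaré constant and on volume growth. None of these results controls the bottlenecks of $\mathcal K$. For the regular simplex, Chatterjee [5] showed that a uniform point of $\mathcal K$ can localize on one coordinate. We know of no published subexponential algorithm for general simplices.

Our algorithm uses several existing ideas.

- Gaussian (Hubbard–Stratonovich) linearization with a search over a few directions is used for Ising models by Koehler, Lee and Risteski [17].
- Approximation by a few product measures underlies the theory of nonlinear large deviations [6, 12].
- The energy-increment argument follows Frieze and Kannan [13].
- Guessing arguments of a cubic form at random goes back to Khot and Naor [16].
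- One step uses outlier removal in the manner of Dunagan and Vempala [9].

### 1.3 Contributions

Let $\mathbb B$ be the unit ball. Call $\Delta$ *$\kappa$-conditioned* if $\Delta\subset\kappa\mathbb B$ and each of $\Delta\cap\mathbb B$ and $\Delta\setminus\mathbb B$ contains a ball of radius $1/\kappa$.

Theorem 9 solves both tasks in $\exp(d^{1/3+o(1)})$ real-arithmetic operations whenever $\kappa/\epsilon\le\exp(d^{o(1)})$. It assumes nothing about connectivity or isoperimetry. Theorem 10 shows that a smaller exponent would give a subexponential approximation scheme for the spectral norm of 3-tensors. This barrier applies to every algorithm, including any refinement of the walks in [2].

Informally, the exponent arises as follows. A description of $L$ bits determines the effective field on most barycentric coordinates to within $L^{-1/2}$. The order-$j$ term of the entropy is then at most $dL^{-j/2}$. This is below $L$ for $j=4$ when $L\approx d^{1/3}$, but for $j=3$ only when $L\approx d^{2/5}$.

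The main step is to remove the cubic term. If its spectral norm were large, we could exhibit a subset of the target with more volume than the whole target. A small spectral norm forces a small Frobenius norm, and then about $L$ further bits halve the term.

**Structure of the paper.** Section 2 presents the algorithm and Section 3 the lower bounds. Section 4 discusses limitations. The proofs are in the appendix.

## 2 Geometric modeling and algorithms

**Notations.** Let $n=d+1$, and let $V$ have the vertices $v_1,\dots,v_n$ as columns. We write $P_U$ for orthogonal projection, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Put $\ell=\log(n\kappa/\epsilon)$, which we may assume exceeds a large constant, and
$$K=\ell^{C_0},\qquad L=\lceil Kn^{1/3}\rceil,\qquad L_1=\sqrt K\,L,\qquad L_2=KL .$$

Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le\ell^{O(1)}b$. The constant $C_0$ is fixed last and no hidden constant depends on it. Thus each fixed positive power of $K$ exceeds the hidden factors. "With high probability" (w.h.p.) means failure probability $e^{-\Omega(\ell^2)}$. We often use $n\le L^3$.

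We count operations on real numbers. Elementary functions, Gaussian sampling, eigendecomposition and projection onto a polytope are treated as polynomial-time primitives.

### 2.1 From the sphere to a solid

Let $\mathcal O=\Delta\setminus\mathbb B$.

**Lemma 1.** *If $\mathrm{vol}\,\mathcal O\ge\frac12\mathrm{vol}\,\Delta$, both tasks take time $e^{O(\ell)}$. Otherwise $\mathrm{vol}\,\mathcal K/\mathrm{vol}\,\mathcal O=e^{\pm O(\ell)}$, and both tasks reduce with overhead $e^{O(\ell)}$ to the same tasks for $\mathcal O$ with accuracy $e^{-O(\ell)}$.*

We may assume $L_2\le n/10$, since otherwise rejection sampling of $\mathcal O$ from $\Delta$ is fast enough. Let $\eta=e^{-C_1\ell}$ for a large constant $C_1$, and set
$$\mathcal A=\Big\{x\in\mathbb R^n_+:\ \big|\textstyle\sum x_i-1\big|\le\eta,\ |Vx|\ge\sum x_i\Big\},\qquad Z=\mathrm{vol}\,\mathcal A,\qquad y=Vx.$$
If $x$ is uniform in $\mathcal A$, then $y/\sum x_i$ is uniform in $\mathcal O$. Also, $Z$ is a known multiple of $\mathrm{vol}\,\mathcal O$. Until the proof of Theorem 9, we assume that a number $\hat Z\in[Z,4Z]$ is given.

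An *encoder* will read $x\in\mathcal A$ and write a bit string, its *transcript*. The *cell* of a partial transcript is the set of points that produce it. A partial transcript and its cell are *heavy* if it has at most $L_1$ bits and the cell has volume at least $e^{-L_1}Z$.

The encoder maintains a margin $\delta>0$ and a subspace $U\subset\mathbb R^d$. It records the coordinates of $y$ in an orthonormal basis of $U$ to accuracy $\eta$. In particular, $\dim U\le L_1$ for a heavy transcript.

### 2.2 Centres and states

A *centre* is a vector $m$ with $\sum m_i=1$ and $m_i\ge\eta/2$. Put
$$H=n+\sum\log m_i,\qquad s=H-\log\hat Z,\qquad \xi_i=x_i/m_i-1 .$$
Independent exponential variables with means $m_i$ have density $\exp(-H-\sum\xi_i)$. We always have $s\le O(n\ell)$.

If $s\le L_2$, set $\omega_i=0$ for all $i$. Otherwise put $k=\lfloor s/\ell^2\rfloor$ and make the following definitions.

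- Split the indices into $O(\ell)$ *classes* according to $\lfloor\log_2m_i\rfloor$. Let $\Pi_0$ project onto the orthogonal complement of $U$ and of the vectors $\sum_{i\in\mathcal C}m_iv_i$, one for each class $\mathcal C$.
- Let $X$ hold the $k$ indices with the largest $m_i|\Pi_0v_i|$, and let $B$ hold the rest. Let $\Pi$ project off the same vectors as $\Pi_0$, and also off $\sum_Bm_iv_i$ and $\sum_Bm_i^2v_i$.
- Put $a_i=\alpha^{-1/2}m_i|\Pi_0v_i|$ and $w_i=\alpha^{-1/2}m_i\Pi v_i$. Let $W$ have columns $(w_i)_{i\in B}$, and let $M=WW^T$. Here $\alpha$ is the smallest number that is at least $L\delta^2/k$ and for which
$$\sum_Xa_i\le\sqrt k,\qquad\|M\|\le1,\qquad\|M\|_{\rm F}^2\le k.\tag{1}$$

The centre is *narrow* if $\alpha=L\delta^2/k$, and *wide* otherwise. Let $(e_j,\mu_j)$ be an orthonormal eigensystem of $M$ on the range of $\Pi$. Define
$$Y=\alpha^{-1/2}\Pi y=\sum_i\xi_iw_i,\qquad T(z)=\sum_B\langle w_i,z\rangle^3,\qquad\tau=\frac{1-|Vm|^2}\alpha-\mathrm{tr}\,M,$$
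$$\beta=\sqrt{k/L},\qquad\bar\lambda=\ell^5,\qquad R=2\beta\sqrt{\bar\lambda},\qquad\sigma_i=R\sqrt{\bar\lambda}\,|w_i|,\qquad\omega_i=\sigma_i\mathbf 1[\sigma_i>\tfrac12].$$
The two expressions for $Y$ agree because $\Pi Vm=0$. We have $\beta\ge\ell$, and (1) gives
$$|w_i|\le k^{-1/2},\quad\sigma_i\lesssim L^{-1/2}\quad(i\in B),\qquad\mathcal E:=\sum_X\min(\sigma_i,\sigma_i^2)\le\sum_X\sigma_i\lesssim\frac s{\sqrt L}.\tag{2}$$

**Lemma 2.** *From the recorded data one can compute $e^{O(\ell)}$ centres with the following property. For each $x\in\mathcal A$ consistent with the data, one of them satisfies*
$$\sum_i(1+\omega_i)\xi_i\le1,\qquad|P_U(Vm-y)|=O(n\kappa\eta).\tag{3}$$

The *menu* of a centre consists of the vectors $e_j$, the vectors $w_i$, the vector $\sum_B|w_i|^2w_i$, and an orthonormal basis of $U^\perp\cap\ker\Pi$. The encoder has reached a *state* when $s>L_2$, (3) holds, and
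$$|\langle\theta,y\rangle|\le\delta|\theta|\quad\text{for every menu vector }\theta.\tag{4}$$
It then records $D=\lceil|T(Y)|\rceil$, which is part of the state. For $\theta$ in the range of $\Pi$, (4) gives $|\langle\theta,Y\rangle|\le\beta|\theta|$.

### 2.3 Proposals and volume estimates

For $0\le\lambda\le\bar\lambda$ define
$$t_j=\min\Big\{\frac{\lambda\mu_j}{(1-\lambda\mu_j)_+},\,2R^2\Big\},\qquad\pi_j=\lambda\mu_j-\frac{t_j}{1+t_j}\ge0,$$
$$\Theta(\lambda)=\sum\mu_jt_j,\qquad J(\lambda)=\tfrac12\sum\big(t_j-\log(1+t_j)\big),\qquad\Sigma(\lambda)=\sum_{\mu_j>0}\frac{t_j}{\mu_j}W^Te_je_j^TW.$$
Call $j$ *saturated* if $t_j=2R^2$. For the other indices, $\pi_j=0$. The functions $\Theta$ and $J$ are continuous and nondecreasing. The definitions, together with $\frac{t^2}{2(1+t)}\le t-\log(1+t)\le\frac{t^2}2$, give
$$dJ=\tfrac\lambda2\,d\Theta,\quad t_j\lesssim\beta^2\mu_j,\quad J(\tfrac23)\le k,\quad\tfrac12\|M\|_{\rm F}^2\le\Theta(\tfrac12)\le k,\quad J+\tfrac14\sum\pi_jt_j\ge\tfrac\lambda4\Theta.\tag{5}$$

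The *proposal* $\nu_\lambda$ generates a pair $(x,g)$ as follows.

1. Draw $g=\sum g_je_j$ with independent $g_j\sim N(0,1+t_j)$, and put $h_i=\sqrt\lambda\langle w_i,g\rangle$.
2. Put $\tilde h_i=h_i$ if $|h_i|\le\sigma_i\le\frac12$, and $\tilde h_i=0$ otherwise.
3. Draw independent exponential variables $x_i$ with means $m_i/(1-\tilde h_i)$.

The *target* measure takes $x$ from Lebesgue measure and sets $g=\sqrt\lambda Y+g^0$, where $g^0$ is standard Gaussian on the range of $\Pi$. Let $\Lambda(x,g)$ be its density with respect to $\nu_\lambda$.

**Lemma 3.** *Fix a heavy state and a point $x$ of its cell. With high probability over $g^0$, the pair is* good*, meaning that*
$$|g_j|\le R,\qquad|h_i|\le\sigma_i,\qquad\Big|\sum_Bh_i^3-\lambda^3T(Y)\Big|\lesssim\sqrt L$$
*for all $i$ and $j$. Every good pair satisfies*
$$\log\Lambda\le H-J-\tfrac14\sum\pi_jt_j-\tfrac\lambda2(\tau-\Theta)+\tfrac13\sum_Bh_i^3+\tilde O(L+\beta^2+\mathcal E).$$

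For the opposite estimate we perturb the centre. Call $u\in[-\frac12,n]^n$ *admissible* if
$$|u_i|\le\tfrac12\ \ (i\in B),\qquad\sum_Bu_i^2\le k,\qquad\Big|\sum m_iu_i\Big|\le\eta/2.$$
Put $m^u_i=m_i(1+u_i)$ and $\mathrm{gain}(u)=(|Vm^u|^2-|Vm|^2)/\alpha$. For a large constant $C_2$, let $L_*=\ell^{C_2}(L+\beta^2)$ and $\bar\tau=\tau+L_*$. Note that $L_*\lesssim s/K$.

**Lemma 4.** *At a heavy state, if $u$ is admissible and $\Theta(\lambda)+\mathrm{gain}(u)\ge\bar\tau-1$, then*
$$\log Z\ge H-J(\lambda)+\sum\log(1+u_i)+\sum_B\Sigma_{ii}(\lambda)u_i-L_*.$$

Comparing the two estimates restricts the heavy states.

**Lemma 5.** *A heavy state has $D\lesssim s/\sqrt K$. If $U'$ is a subspace of dimension at most $L_1$, each heavy cell inside the cell of the state contains a point with $|P_{U'}Y|^2=O(s)$.*

**Lemma 6.** *A heavy wide state has $s\le L^2$ and $\bar\tau\le12s$. There is a smallest $\lambda_0$ with $\Theta(\lambda_0)=\bar\tau$, and $\frac23<\lambda_0<\bar\lambda$. For $\lambda\le\lambda_0$, good pairs satisfy*
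$$\log\Lambda\le\log Z+\tfrac12(\lambda_0-\lambda)(\bar\tau-\Theta(\lambda))+\tilde O(L_1+D).$$

So $\nu_{\lambda_0}$ is an adequate proposal if $D\le L_2$. For larger $D$ we use the following bound on the cubic term. We identify a cubic form with its symmetric tensor.

**Lemma 7.** *At a heavy wide state with $D>L_2$, one can compute*

- *a number $\lambda\in[\frac12,\lambda_0]$;*
- *a subspace $F\subset\mathrm{range}\,\Pi$ of codimension $\tilde O(L)$ in $U^\perp$;*
- *an operator $0\prec S\preceq I$ on $F$ with $O(\ell)$ distinct eigenvalues,*

*with the following properties.*

*(a) Good pairs have $\Lambda\le Ze^{\tilde O(D)}$. Under $\nu_\lambda$, the vector $S^{1/2}P_Fg$ has covariance at most $I$.*

*(b) $|S^{-1/2}P_Fw_i|^2\lesssim1/D$ for $i\in B$.*

*(c) The form $\hat T(z)=T(S^{-1/2}z)$ on $F$ satisfies, for unit $z\in F$,*
$$|\hat T(z,z,\cdot)|^2\lesssim\frac1D,\qquad\|\hat T(z,\cdot,\cdot)\|_{\rm F}^2\lesssim\frac LD,\qquad\|\hat T\|_{\rm F}^2\lesssim\frac{L^2}D.$$

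Properties (a)–(c) pass to every $S$-invariant subspace of $F$.

### 2.4 Sampling and volume approximation

Put $\varrho=K^{-1/10}$. In advance, draw $n$ lists, each of $e^{3L}$ independent pairs of standard Gaussian vectors in $\mathbb R^d$.

The encoder may declare a state as in Lemma 7 *active*. While it is active, the following conventions apply, and $w_i,B,Y,\lambda,S,\hat T$ in them belong to that state.

- $F$ denotes the current $U^\perp$, the form $\hat T$ is restricted to $F$, and $\hat Y=S^{1/2}P_FY$.
- Adding a vector to $U$ means adding all its components in the eigenspaces of $S$. This keeps $F$ invariant.
- Every menu also contains the vectors $P_Fw_i$ and two vectors $\sum_Bc_iP_Fw_i$. One has $c_i=|P_Fw_i|^2$ and the other has $c_i=\mathrm{Var}_{\nu_\lambda}\langle w_i,P_Fg\rangle$.

**Algorithm 1: Encode$(x)$.** Start with $U=\{0\}$, $\delta=2\kappa$ and no active state. Record the outcome of every test, every chosen index and every new coordinate. Abort if an instruction cannot be carried out.

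1. *Cubic step.* While a state is active and $\|\hat T(\hat Y,\cdot,\cdot)\|\ge\varrho$, take the next unused list. Choose a pair $(z_1,z_2)$ in it for which $\theta=\hat T(P_Fz_1,P_Fz_2,\cdot)$ satisfies $|\langle\theta,\hat Y\rangle|>\varrho^2\sqrt D\,|\theta|$. Add $\theta$ to $U$.
2. Choose a centre by Lemma 2. If $s\le L_2$, stop.
3. *Menu step.* If a menu vector violates (4), add it to $U$ and go to 1.
4. A state has been reached. Record $D$ and deactivate any active state.
   - If the new state is narrow, halve $\delta$ and go to 1.
   - If it is wide and $D\le L_2$, stop.
   - Otherwise activate it, set $U=F^\perp$ with $F$ from Lemma 7, and go to 1.

The subspaces, centres and proposals can all be rebuilt from the transcript, without $x$.

**Lemma 8.** *With high probability over the lists, all but an $e^{-\Omega(\ell^2)}$ fraction of $\mathcal A$ stops with a heavy transcript of at most $L_1/2$ bits.*

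**Algorithm 2: Weighted sample.**

1. Choose a uniform string of at most $L_1/2$ bits. Return weight zero unless it parses as a complete transcript.
2. If it stops at line 2, draw independent exponentials with means $m_i$ and put $\Lambda=e^{H+\sum\xi_i}$. If it stops at line 4, draw $(x,g)$ from $\nu_{\lambda_0}$ and compute $\Lambda$.
3. Return weight zero unless $x\in\mathcal A$ and Encode$(x)$ writes this string.
4. Return $x$ with weight $\Lambda$ times the number of strings. Replace a weight above $\hat Ze^{KL_2}$ by zero.

**Theorem 9.** *There are a constant $C$ and a randomized algorithm with the following property. Given a $\kappa$-conditioned simplex and $0<\epsilon<\frac12$, it uses $\exp(d^{1/3}\log^C(d\kappa/\epsilon))$ real-arithmetic operations. It returns a point whose law is within total variation distance $\epsilon$ of uniform on $\mathcal K$. It also returns a number that is within a factor $1\pm\epsilon$ of $\mathrm{vol}\,\mathcal K$ with probability at least $1-\epsilon$.*

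## 3 Lower bounds

The spectral norm $\|\mathsf T\|$ of a 3-tensor is the maximum of $\mathsf T(a,b,c)$ over unit vectors $a,b,c$.

**Theorem 10.** *Let $c>0$. Suppose that a randomized algorithm runs in time $\exp(O(d^c))$ on rational $d^{O(1)}$-conditioned simplices with $O(\log d)$-bit coordinates. Suppose that it either samples from $\mathcal K$ within total variation distance $1/4$, or approximates $\mathrm{vol}\,\mathcal K$ within a factor $2$ with probability $2/3$. Then:*

*(a) The spectral norm of any $N\times N\times N$ tensor can be approximated within any fixed factor greater than one in randomized time $\exp(N^{3c+o(1)})$.*

*(b) If $c<1/4$, the randomized Exponential Time Hypothesis (ETH) is false.*

For comparison with (a), the algorithm of Hsieh, Kothari, Pesenti and Trevisan [14] achieves a factor $O(\sqrt{N/q})$ in time $2^{O(q)}N^{O(1)}$. This is exponential for a constant factor. A constant-factor algorithm would detect the spike in order-3 tensor PCA at a constant multiple of the information-theoretic threshold. That task is conjectured to need time $\exp(N^{1-o(1)})$; see [23] and the low-degree evidence in [18, Theorem 3.3]. Under this conjecture, the exponent $1/3$ is optimal.

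## 4 Discussion

Bottlenecks never force exponential time on well-conditioned simplices. Under randomized ETH, however, no change of sampler gives polynomial time on all of them.

The results have three limitations. The logarithmic factors in Theorem 9 are large, so it is not a practical replacement for the walks of [2]. The exponent contains a power of $\log\kappa$, and we do not analyse bit complexity. Finally, the matching lower bound rests on the hardness of the tensor spectral norm. Under randomized ETH alone, we place the exponent in $[1/4,1/3]$.

## Appendix A: Probabilistic tools

**(F1)** A polynomial of degree at most four in a log-concave random vector deviates from its mean by more than $t$ standard deviations with probability at most $Ce^{-ct^{1/4}}$ [4]. So w.h.p. it deviates by $\tilde O(1)$ standard deviations. For Gaussian vectors we bound variances by the Poincaré inequality.

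**(F2)** An isotropic log-concave density in dimension at most four is bounded below by a constant on a ball of constant radius about the origin [19, Theorem 5.14]. Consider at most four centred linear forms in a log-concave vector, each of variance at most $e^{O(\ell)}$. It follows that they are all at most $\eta^2$ in absolute value with probability at least $e^{-O(\ell)}$. We then call them *pinned*.

**(F3)** For symmetric $d\times d$ matrices $A_i$ and independent standard Gaussians $\gamma_i$,
$$\Pr\big(\|\textstyle\sum\gamma_iA_i\|\ge t\big)\le2d\exp\big(-t^2/(2\|\sum A_i^2\|)\big)\qquad[21].$$

**(F4)** Let $g$ be centred Gaussian with covariance at most $2I$, and let $\Omega$ be a symmetric convex set of probability at least $\frac12$. Let $p$ be an odd polynomial with $\mathbb E|\nabla p|^2\le a^2$ and with $\|\nabla^2p\|\le b$ on $\Omega$. Then, for $q\ge2$,
$$\Pr\big(g\in\Omega,\ |p(g)|>C(a\sqrt q+bq)\big)\le e^{-q}.$$
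To see this, note that the law of $g$ given $\Omega$ satisfies a logarithmic Sobolev inequality with an absolute constant [3]. Hence $\|f-\mathbb Ef\|_q\le C\sqrt q\,\|\nabla f\|_q$ under this law [1]. Apply this to $f=|\nabla p|$, and then to $f=p$, whose mean is zero.

## Appendix B: Proofs

### B.1 Lemma 1

A surface that splits a convex body of diameter at most $2\kappa$ has area at least $1/\kappa$ times the smaller volume [10]. So $\mathrm{vol}\,\mathcal K\ge\min(\mathrm{vol}\,\mathcal O,\mathrm{vol}(\Delta\cap\mathbb B))/\kappa\ge e^{-O(n\ell)}$.

Suppose that $\mathcal O$ is the smaller part. For $y\in\mathcal K$, let $v(y)$ be a vertex maximizing $\langle v_i,y\rangle$, and put $b(y)=\langle v(y),y\rangle-1\ge0$.

We first discard the points with $b(y)\le\zeta^2$, where $\zeta$ is small. If $x$ is the barycentric vector of such a point, then $\sum x_i(1+b-\langle v_i,y\rangle)=b$, and all terms are nonnegative. Thus $x_i\ge\zeta$ implies $\langle v_i,y\rangle\ge1-\zeta$. Two such points with the same set $\{i:x_i\ge\zeta\}$ therefore have inner product at least $1-3n\kappa\zeta$. The discarded set has area at most $2^n(Cn\kappa\zeta)^{(d-1)/2}$. For a suitable $\zeta=e^{-O(\ell)}$, this is less than an $\epsilon/10$ fraction of $\mathcal K$.

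On the rest of $\mathcal K$, consider the map
$$(y,t)\mapsto y+t(v(y)-y),\qquad0<t\le n^{-3}.\tag{6}$$
It takes values in $\mathcal O$, is injective for each value of $v(y)$, and has Jacobian $(1-t)^{d-1}b(y)\ge\zeta^2/2$. This gives $\mathrm{vol}\,\mathcal K\le e^{O(\ell)}\mathrm{vol}\,\mathcal O$.

Now draw a point of $\mathcal O$ and a uniform vertex, and invert (6) if possible. Weigh the result by the inverse Jacobian, or by zero if there is no preimage. The weight is at most $e^{O(\ell)}$ and its mean is at least $e^{-O(\ell)}$. Averaging and rejection sampling solve the two tasks.

If $\Delta\cap\mathbb B$ is the smaller part, replace $v(y)$ by the point of $\Delta$ nearest the origin. The map then goes into $\Delta\cap\mathbb B$, with Jacobian at least $1/(2\kappa)$. This body is convex, so [11] applies. ∎

### B.2 Lemma 2

Let $\mathcal P$ be the polytope of nonnegative vectors that have sum within $\eta$ of one and agree with the recorded coordinates. To $\tilde m\in\mathcal P$ associate the centre $m$ proportional to $\tilde m+\eta\mathbf 1$, and the vector $\phi=((1+\omega_i)/m_i)_i$. The second condition in (3) holds for every such centre, and $|\phi|\le e^{O(\ell)}$.

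Run projected online gradient ascent on $\mathcal P$ with these vectors $\phi$. The iterates do not depend on $x$. After $N$ steps, the average of $\langle\phi,x-\tilde m\rangle$ is at most $e^{O(\ell)}/\sqrt N$ for every $x\in\mathcal P$ [24]. With $N=e^{O(\ell)}$, some iterate therefore has $\langle\phi,x-\tilde m\rangle\le\frac12$.

Finally, $\tilde m\le(1+2n\eta)m$, so $\langle\phi,\tilde m-m\rangle\le2n\eta(n+\sum\omega_i)\le\frac12$. ∎

### B.3 Lemma 3

We first fix $C_1$. By (4), the points $y/\sum x_i$ of the cell lie in a box with at most $d/2$ sides of length $2\kappa$ and the other sides of length $4\delta$. This box holds an $e^{-L_1}$ fraction of $\mathcal O$. Hence every heavy state has
$$\delta=e^{\pm O(\ell)},\qquad\alpha=e^{\pm O(\ell)},\tag{7}$$
with constants independent of $C_1$. Choose $C_1$ so that $\eta\le(\min(\alpha,1)/(n\kappa))^{10}$.

The bounds on $g_j$ and $h_i$ follow from (4) and Gaussian tails. The mean of $\sum_Bh_i^3$ is
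$$\lambda^3T(Y)+3\lambda^2\Big\langle\sum_B|w_i|^2w_i,\,Y\Big\rangle.$$
Its second term is $\tilde O(\beta\sqrt n/k)=\tilde O(\sqrt L)$ in absolute value, by (4) and $\|W\|\le1$. The variance is at most $9\lambda\,\mathbb E\sum_Bh_i^4\lesssim n/L^2\le L$. By (F1), the pair is good w.h.p.

Put $\psi(h)=-\log(1-h)-h$. Dividing the two densities and using $\sum_Bh_i^2=\lambda\sum\mu_jg_j^2$ gives
$$\begin{aligned}\log\Lambda={}&H+\sum_i(1+h_i-\tilde h_i)\xi_i+\Big[\sum_i\psi(\tilde h_i)-\tfrac12\sum_Bh_i^2\Big]\\&+\tfrac12\sum_j\big(\log(1+t_j)+\pi_jg_j^2\big)-\tfrac\lambda2|Y|^2.\end{aligned}$$
We bound the terms for a good pair.

- Since $|h_i-\tilde h_i|\le\omega_i$ and $|\xi_i|\le\xi_i+2$, the first sum is at most $1+2\sum\omega_i\le1+4\mathcal E$, by (3).
- The bracket is at most $\mathcal E+\frac13\sum_Bh_i^3+\sum_Bh_i^4$, and $\sum_Bh_i^4\lesssim L$.
- We have the identity $\frac12\sum(\log(1+t_j)+\pi_j(1+t_j))=\frac\lambda2(\mathrm{tr}\,M+\Theta)-J$. Moreover, $g_j^2\le t_j/2$ whenever $\pi_j>0$.
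- From $|y|\ge1-\eta$, (3) and (4), we get $|Y|^2\ge\tau+\mathrm{tr}\,M-O(\ell\beta^2)$.

Adding these bounds proves the lemma. ∎

We will combine it with the following consequence of the definition of $\Lambda$. Let $G$ be a heavy cell inside the cell of the state. If an event $\mathcal F$ holds w.h.p. over $g^0$ for each $x\in G$, then
$$\mathbb E_{\nu_\lambda}[\Lambda\,\mathbf 1_{\mathcal F}\mathbf 1_{x\in G}]\ge\tfrac12e^{-L_1}Z.\tag{8}$$

### B.4 Lemma 4

We construct a random point that lands in $\mathcal A$ with probability at least $e^{-O(\ell)}$, and then bound its density.

For $\mu_j>0$, the vectors $f_j=\mu_j^{-1/2}W^Te_j$ are orthonormal. In this proof, put $h=\sum\sqrt{t_j}\gamma_jf_j$ with $\gamma$ standard Gaussian, and extend $h$ by zero on $X$. Its covariance on $B$ is $\Sigma$. By (2) and (5), $\|\Sigma\|\lesssim\beta^2$ and $\Sigma_{ii}\lesssim1/L$. Put $A=I-(I+\Sigma)^{-1}$, so that $0\preceq A\preceq\lambda W^TW$.

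*Step 1: the field.* We claim that with probability at least $e^{-O(\ell)}$,
$$|Wh|^2\ge\Theta-\tilde O(\beta^2),\qquad h^TAh\le\sum\frac{t_j^2}{1+t_j}+\tilde O(\beta^2),\tag{9}$$
and the three forms $\sum m_ih_i$, $\sum m_ih_i\langle v_i,Vm^u\rangle$ and $\sum h_i/(1+u_i)$ are pinned.

Both quadratic forms in (9) are diagonal in $\gamma$. On the unsaturated coordinates, the second is $\lambda$ times the first, whose coefficients are at most $2R^2$. This part of the first form is within $O(R^2)$ of its mean with probability $\Omega(n^{-1/2})$. That follows from the Berry–Esseen theorem, or from Chebyshev's inequality when the standard deviation is $O(R^2)$.

Suppose there are $N>0$ saturated coordinates. Their squared length lies in $[N,N+1]$ with probability $\Omega(n^{-1/2})$. The ratio $\sum\mu_j\gamma_j^2/\sum\gamma_j^2$ over these coordinates is independent of the length and lies in $[0,1]$. So it exceeds its mean minus $1/n$ with probability $\Omega(1/n)$. Hence (9) has probability at least $n^{-O(1)}$.

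Let $\gamma'$ be the projection of $\gamma$ onto the common kernel of the three linear forms. By (F1), replacing $\gamma$ by $\gamma'$ changes each quadratic form by $\tilde O(\beta^2)$ w.h.p. Pinning is independent of $\gamma'$, so (F2) proves the claim.

With high probability we also have $|h_i|\lesssim L^{-1/2}$, and therefore $|h|\lesssim L$ and $\sum h_i^4\lesssim L$. Use Taylor's formula and the inequality $\frac12(1-(1+u)^{-2})\ge u-4u^2$ for $|u|\le\frac12$. When the third form is pinned, they give
$$\sum_B\Big[\log\Big(1+\frac{h_i}{1+u_i}\Big)+\frac{h_i^2}2\Big]\ge\sum_Bu_ih_i^2+\frac13\sum_B\frac{h_i^3}{(1+u_i)^3}-\tilde O(L+\beta^2).\tag{10}$$
The two sums on the right have means $\sum_B\Sigma_{ii}u_i$ and $0$. Their variances are $\tilde O(\beta^4)$ and $\tilde O(\beta^2L)$. So w.h.p. the right side is at least $\sum_B\Sigma_{ii}u_i-\tilde O(L+\beta^2)$.

*Step 2: the point.* Let $E_i$ be independent standard exponentials, and put
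$$x_i=m_i(1+u_i+h_i)E_i,\qquad\varepsilon_i=(1+u_i+h_i)(E_i-1),\qquad\zeta=(\xi-u)_B=(h+\varepsilon)_B.$$
For $Q=A$ and $Q=W^TW$, w.h.p.
$$\zeta^TQ\zeta=h^TQh+\mathrm{tr}\,Q\pm\tilde O(L+\beta^2),\qquad|\langle h,\varepsilon\rangle|\lesssim L.\tag{11}$$
Indeed, given $h$, the standard deviations are $\tilde O(|h|+\|Q\|_{\rm F})=\tilde O(L+\sqrt k)$, and $\sqrt k\le L+\beta^2$. The conditional mean of $\zeta^TQ\zeta$ is $h^TQh+\sum Q_{ii}(1+u_i+h_i)^2$, where $Q_{ii}\lesssim1/k$. Here $\sum Q_{ii}(|u_i|+h_i^2)\lesssim L$, and $\sum Q_{ii}(1+u_i)h_i$ is centred with variance $\tilde O(\beta^2n/k^2)=\tilde O(L)$.

Given $h$, pin the sums over $B$ of $m_i\varepsilon_i$, of $m_i\varepsilon_i\langle v_i,Vm^u\rangle$ and of $E_i-1$. Given also $(E_i)_{i\in B}$, pin the same three sums over $X$, together with $\sum_X\varepsilon_i\langle w_i,W\zeta\rangle$.

All the events so far hold together with probability at least $e^{-O(\ell)}$. On their intersection, $|\sum x_i-1|\le\eta$ and
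$$\frac{|Vx|^2-1}\alpha\ge\frac{|Vm^u|^2-1}\alpha+|W\zeta|^2-1\ge\mathrm{gain}(u)+\Theta-\tau-\tilde O(L+\beta^2)\ge1,$$
provided that $C_2$ is large. Hence $x\in\mathcal A$.

*Step 3: the volume.* Let $\varphi_Q$ be the centred Gaussian density with covariance $Q$. For each $x$, the function $\varphi_I(\gamma)\varphi_I(\zeta-h)/\varphi_{I+\Sigma}(\zeta)$ integrates to one in $\gamma$. So $Z$ is at least the expectation, on our event, of
$$\frac{\varphi_I(\zeta-h)}{\varphi_{I+\Sigma}(\zeta)\,p(x\mid\gamma)},$$
where $p(x\mid\gamma)$ is the conditional density of $x$. The logarithm of this ratio equals the left side of (10) plus
$$H+\sum\log(1+u_i)+\sum(E_i-1)+\langle h,\varepsilon\rangle-\tfrac12\zeta^TA\zeta+\tfrac12\sum\log(1+t_j).$$
By (9) and (11), $\zeta^TA\zeta\le\sum t_j+\tilde O(L+\beta^2)$. The last two terms therefore total at least $-J-\tilde O(L+\beta^2)$. ∎

### B.5 Lemma 5

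We have $\bar\tau>1$, since otherwise Lemma 4 with $u=0$ and $\lambda=0$ gives $s\le L_*$. Take $\lambda=\frac12$ and $p(g)=\frac13\sum_Bh_i^3$. By Lemma 3, (2) and (5), good pairs have $\Lambda\le Ze^{2s+p(g)}$.

Under $\nu_{1/2}$, the covariance of $g$ is at most $2I$. Apply (F4) with $\Omega=\{|h_i|\le\sigma_i\text{ for all }i\in B\}$, $a^2\lesssim L$ and $b\lesssim L^{-1/2}$. Integrating the tail bound gives $\mathbb E[e^{2|p|}\mathbf 1_\Omega]\le e^{\tilde O(L)}\le e^s$.

Outside a subset of $\Omega$ of probability $e^{-10s}$, we have both
$$|p|\lesssim\sqrt{Ls}+s/\sqrt L\lesssim s/\sqrt K\qquad\text{and}\qquad|P_{U'}g|^2\le100s.$$
By Cauchy–Schwarz, the good pairs in that subset have target mass at most $Ze^{-2s}$. Apply (8) to the event that the pair is good and $|P_{U'}g^0|^2\le s$. It yields such a pair that satisfies both displayed bounds. Both claims follow. ∎

### B.6 Lemma 6

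*A move that concentrates mass.* For each $C\subset X$ there is an admissible $u$ with
$$\|u\|_1\le2|C|,\qquad\sum\log(1+u_i)\ge-4|C|,\qquad\mathrm{gain}(u)\ge\Big(\sum_Ca_i\Big)^2\Big/O(\ell^2).\tag{12}$$
At the cost of the factor $O(\ell^2)$, we may assume that $C$ lies in one class $\mathcal C$. Write $m(C)=\sum_Cm_i$. Choose $I\in C$ with probability $m_I/m(C)$ and an independent uniform sign, and put
$$u=\frac14\Big(\frac{m(C)}{m_I}\mathbf 1_{\{I\}}-\mathbf 1_C\Big)\pm\frac14\Big(\mathbf 1_C-\frac{m(C)}{m(\mathcal C)}\mathbf 1_{\mathcal C}\Big).$$
Every outcome is admissible and satisfies the first two bounds. Let $\bar v$ be the $m$-weighted mean of the vertices in $\mathcal C$. Since $\mathbb Eu=0$ and $\Pi_0\bar v=0$,
$$\mathbb E\,\mathrm{gain}(u)=\frac{m(C)}{16\alpha}\sum_Cm_i|v_i-\bar v|^2\ge\frac1{16}\Big(\sum_Ca_i\Big)^2.$$
So some outcome satisfies (12).

*A lower bound on $\bar\tau$.* At a wide state, one inequality in (1) is tight.

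- If it is the first, use (12) with $C=X$ and $\lambda=0$.
- If $\mu_1=1$, use $\lambda=0$ and $u=\pm\frac12\sqrt k\,W^Te_1$. The definition of $\Pi$ gives $\sum u_i=\sum m_iu_i=0$. Thus $\sum\log(1+u_i)\ge-k/4$, and one sign has gain at least $k/4$.
- If $\|M\|_{\rm F}^2=k$, use $u=0$ and $\lambda=\frac12$.

In each case $\Theta+\mathrm{gain}\ge k/O(\ell^2)$. If Lemma 4 applied, it would give $s\le4k+L_*$, which is false. Hence $\bar\tau\ge k/O(\ell^2)$.

*The value $\lambda_0$.* Put $\bar D=L_1+D+\mathcal E$, so that $\bar D\lesssim s/\sqrt K$. If $\Theta(\lambda)\le\bar\tau$, then Lemma 3, (8) and the last inequality in (5) give $\lambda\bar\tau/4\le2s$. So $\lambda=O(\ell^4)<\bar\lambda$. It follows that $\lambda_0$ exists and $\lambda_0\bar\tau\le8s$.

Lemma 4 with $u=0$ gives
$$H-J(\lambda_0)\le\log Z+L_*.\tag{13}$$
Thus $s/2\le J(\lambda_0)\le\lambda_0\bar\tau/2\le4s$. By (5), $\lambda_0>\frac23$, and so $\bar\tau\le12s$. Moreover,
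$$s\le\sum t_j(\lambda_0)\lesssim\beta^2\,\mathrm{tr}\,M\le n/L\le L^2/K^3.$$
Hence $s\le L^2$ and $\beta^2\le L$.

*Stability.* Lemma 3 and (8) at $\lambda_0$ give $\log Z\le H-J(\lambda_0)+\tilde O(\bar D)$. Compare this with Lemma 4. Whenever $u$ is admissible and $\mathrm{gain}(u)\ge\bar\tau-\Theta(\lambda)-1$,
$$J(\lambda_0)-J(\lambda)+\sum\log(1+u_i)+\sum_B\Sigma_{ii}(\lambda)u_i\lesssim\bar D.\tag{14}$$

Apply (14) to the move (12). Its gain is less than $\bar\tau-\Theta(\frac12)$, since otherwise $\lambda=\frac12$ makes the left side at least $s/2-6k$. So we can choose $\lambda\in[\frac12,\lambda_0]$ with $\mathrm{gain}(u)=\bar\tau-\Theta(\lambda)$. Then $J(\lambda_0)-J(\lambda)\ge\mathrm{gain}(u)/4$, and we obtain
$$\Big(\sum_Ca_i\Big)^2\lesssim|C|+\bar D\qquad\text{for all }C\subset X.$$

The $\lceil\bar D\rceil$ largest $a_i$ in $X$ therefore sum to $\tilde O(\sqrt{\bar D})$. For $j>\bar D$, the $j$-th largest is $\tilde O(j^{-1/2})$. Hence
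$$\mathcal E\lesssim\beta\sqrt{\bar D}+\beta^2\lesssim K^{-1/4}\bar D,$$
which implies $\bar D\le2(L_1+D)$.

The stated bound on $\Lambda$ now follows from Lemma 3, (13) and $J(\lambda_0)-J(\lambda)\le\frac{\lambda_0}2(\bar\tau-\Theta(\lambda))$. ∎

### B.7 Lemma 7

*The metric.* Choose $\lambda\in[\frac12,\lambda_0]$ such that
$$(\lambda_0-\lambda)\vartheta=D,\qquad\text{where }\vartheta=\bar\tau-\Theta(\lambda).$$
This is possible by continuity. The product vanishes at $\lambda_0$, and at $\frac12$ it is at least $(s/2-k)/(3\lambda_0)>D$. Lemma 6 then gives the bound on $\Lambda$ in (a).

Let $F_0$ be the span of the $e_j$ that are unsaturated at $\lambda_0$. Each saturated index adds at least $\beta^2$ to $J(\lambda_0)\le4s$, so there are $\tilde O(L)$ saturated indices. On $F_0$ we have $I-\lambda M\succeq(1-\lambda/\lambda_0)I$. Round the eigenvalues of $I-\lambda M$ down to powers of two to obtain $S$. Then
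$$\frac D{2\lambda_0\vartheta}I\preceq S\preceq I-\lambda M\preceq2S\qquad\text{on }F_0.\tag{15}$$
On $F_0$, the covariance of $g$ under $\nu_\lambda$ is $(I-\lambda M)^{-1}$. This proves (a) and (b) for every $S$-invariant subspace.

To *remove* a vector, we pass to the orthogonal complement of its $O(\ell)$ components in the eigenspaces of $S$.

*Three linear constraints.* Put $p_i=(1,m_i,m_i\langle v_i,Vm\rangle)$. Start with $B_0=B$ and $\Gamma=\eta^4I+\sum_{B_0}p_ip_i^T$. While some $i\in B_0$ has $p_i^T\Gamma^{-1}p_i>1/L$, delete it and update $\Gamma$. Each deletion multiplies $\det\Gamma$ by at most $1-1/L$, so there are $O(L\ell)$ deletions.

For $i\in B_0$, put $q_i=\Gamma^{-1/2}p_i$. Then $|q_i|^2\le1/L$ and $\sum q_iq_i^T\preceq I$. For $c=1,2,3$, let $Q_c=\sum_{B_0}q_{ic}w_iw_i^T$. We have
$$\|Q_c\|_{\rm F}^2\le\sum_{i\in B_0}q_{ic}^2\sum_{i'\in B}\langle w_i,w_{i'}\rangle^2\le1/k.$$
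For each integer $0\le j\le\vartheta/L\le12L$, choose $\lambda^{(j)}\in[\lambda,\lambda_0]$ with $\Theta(\lambda^{(j)})=\bar\tau-jL$.

Obtain $F_1$ from $F_0$ by removing the following $\tilde O(L)$ vectors:

- $w_i$ for $i\in B\setminus B_0$;
- $\sum_Bp_{ic}w_i$ for each $c$;
- the $L$ eigenvectors of each $Q_c$ with the largest absolute eigenvalues;
- $\sum_B\Sigma_{ii}(\lambda^{(j)})w_i$ for each $j$.

*The spectral norm.* Let $z\in F_1$ satisfy $z^TSz\le D\ell^{-20}$. By (15), $\lambda|z|^2\le\min(\vartheta,k)/\ell^2$. Put $f=\sqrt\lambda W^Tz$, which is supported on $B_0$. Define, with $u=r=0$ off $B_0$,
$$b=\sum_{B_0}f_i^2q_i,\qquad r_i=\langle q_i,b\rangle,\qquad u_i=f_i+f_i^2-r_i.$$
The choice of $F_1$ gives $|r|\le|b|\le\sqrt3\,\lambda|z|^2/\sqrt{kL}\le\beta/\ell$. Consequently $|f_i|,|r_i|\le1/\ell$ and $|u|^2\le9\lambda|z|^2\le\min(\vartheta,k)$. Also
$$\sum u_ip_i=\eta^4\Gamma^{-1/2}b,$$
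which has norm at most $\eta^2|b|$. So $u$ is admissible, $|\sum u_i|\le1$, and $\mathrm{gain}(u)\ge|Wu|^2-1$.

Apply (14) at $\lambda^{(j)}$ with $j=\lfloor|Wu|^2/L\rfloor$. We have
$$J(\lambda_0)-J(\lambda^{(j)})\ge\tfrac\lambda2(|Wu|^2-L)\ge\langle f,u\rangle-\tfrac12|z|^2-\tilde O(L).$$
Since $\sum\Sigma_{ii}f_i=0$, we also have $\sum\Sigma_{ii}u_i\ge-\tilde O(\sqrt n/L)|r|\ge-\tilde O(L)$. Therefore
$$\sum_i\big[\log(1+u_i)-u_i+f_iu_i\big]-\tfrac12|z|^2\lesssim D.$$

As a function of $u_i$, the bracket has its maximum $\psi(f_i)$ at $f_i/(1-f_i)$. Its second derivative is at least $-2$ in the relevant range. It is therefore at least
$$\psi(f_i)-2r_i^2-3f_i^6\ge\tfrac12f_i^2+\tfrac13f_i^3-2r_i^2,$$
where the positive quartic term of $\psi$ absorbs the higher terms. We have $|r|^2\le L$, and $|z|^2-|f|^2\le2z^TSz$ by (15). So $T(z)\lesssim D$. By oddness and homogeneity,
$$|\hat T(z)|\lesssim D^{-1/2}|z|^3\qquad(z\in F_1).$$
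Polarization gives the first bound in (c).

*The Frobenius norm.* On $F_1$ we have $\hat T=\sum_Bb_i^{\otimes3}$, with $b_i=S^{-1/2}P_{F_1}w_i$. By (b),
$$\|\hat T\|_{\rm F}^2=\sum_B\hat T(b_i)\lesssim n/D^2\le L^2/D.$$
This quantity is the trace of the quadratic form $z\mapsto\|\hat T(z,\cdot,\cdot)\|_{\rm F}^2$. Remove the top $L$ eigenvectors of that form to obtain $F$. The middle bound in (c) follows. ∎

### B.8 Lemma 8

Consider a heavy partial transcript. All its prefixes are heavy too.

*Menu steps.* There are none while $\delta=2\kappa$. Consider a narrow state with data $U,\delta$, followed by $j$ menu steps at margin $\delta/2$. Let $U'$ be the span of the directions added since that state. Successive additions are orthogonal, so every point of the later cell satisfies
$$j\delta^2/4\le|P_{U'}y|^2\le2\alpha|P_{U'}Y|^2+O(\ell\delta^2).$$
Lemma 5 and $\alpha=L\delta^2/k$ give $j\lesssim L$.

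*Cubic steps succeed.* Let $Q=\hat T(\hat Y,\cdot,\cdot)$, and let $z\in F$ be a unit vector with $|z^TQz|\ge\varrho$. Suppose first that $z_1,z_2$ are independent with law $N(\sqrt Lz,I)$ on $F$. Using symmetry once for each vector, $|z_1^TQz_2|\ge\varrho L$ with probability at least $\frac14$.

Lemma 7(c) gives $\mathbb E|\theta|^2\lesssim L^2/D$. Since $\langle\theta,\hat Y\rangle=z_1^TQz_2$, the pair is acceptable with probability at least $\frac18$.

The density of this law relative to the unshifted one has second moment $e^{2L}$. So an unshifted pair is acceptable with probability at least $e^{-2L}/64$. For each $x$, a fresh list thus fails with probability at most $\exp(-e^L/64)$. By Fubini's theorem and Markov's inequality, w.h.p. the lists fail on only an $e^{-\Omega(\ell^2)}$ fraction of $\mathcal A$.

*Cubic steps are few.* Suppose that $j$ cubic steps occur while one state is active. Let $U'$ be the invariant subspace removed from $F$ in that time. Throughout the resulting cell, $|S^{1/2}P_{U'}Y|^2\ge j\varrho^4D$.

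Under $\nu_\lambda$, the vector $S^{1/2}P_{U'}g$ has covariance at most $I$ and dimension at most $L_1\le D$. Its squared length exceeds $q\ge10D$ with probability at most $e^{-q/10}$. The same holds for $S^{1/2}P_{U'}g^0$. By Lemma 7(a) and (8), some point of the cell has $|S^{1/2}P_{U'}Y|^2\lesssim D$. Hence $j\lesssim K^{2/5}$.

*The remaining cubic term is small.* When the next state is reached, $\|\hat T(\hat Y,\cdot,\cdot)\|<\varrho$. We claim that its cell contains a point with
$$|T(P_FY)|\lesssim\varrho D.\tag{16}$$
Put $\hat g=S^{1/2}P_Fg$ and $\Omega=\{\|\hat T(\hat g,\cdot,\cdot)\|\le(\sqrt\lambda+1)\varrho\}$. By (F3) and Lemma 7(c), a centred Gaussian $z$ with covariance at most $I$ has $\|\hat T(z,\cdot,\cdot)\|\lesssim K^{-1/2}$ w.h.p. So $\Omega$ holds w.h.p., both under $\nu_\lambda$ and for each $x$ in the cell.

Let $c_i=\mathrm{Var}_{\nu_\lambda}\langle w_i,P_Fg\rangle$ and
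$$p(\hat g)=T(P_Fg)-3\sum_Bc_i\langle w_i,P_Fg\rangle.$$
Its gradient is centred, so $\mathbb E|\nabla p|^2\le18\|\hat T\|_{\rm F}^2\lesssim L$. Its Hessian has norm $\tilde O(\varrho)$ on $\Omega$.

The two sums added to the menu have norm $\tilde O(\sqrt n/D)=\tilde O(\sqrt L)$, by Lemma 7(b). By (4), their inner products with $Y$ are $\tilde O(L)$. Also $|\langle w_i,P_FY\rangle|\le L^{-1/2}$ for $i\in B$. The mean and variance computation in B.3 therefore shows that, for each $x$ in the cell, w.h.p.
$$p(\hat g)=\lambda^{3/2}T(P_FY)\pm\tilde O(L).$$
By (F4), Lemma 7(a) and (8), some such pair has $|p|\lesssim\sqrt{LD}+\varrho D$. This proves (16).

*A potential decreases.* Suppose that the next state, whose data we mark with primes, is also wide and has $D'>L_2$. We show that
$$\alpha'^3D'\le\tfrac12\alpha^3D.\tag{17}$$

First, the two centres are close. By (2) and (3), the new cell lies in the half-spaces $\sum x_i/m_i\le n+s$ and $\sum x_i/m_i'\le n+s'$. Put $z_i=|m_i-m_i'|/(m_i+m_i')$. The volume of the cell is at most
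$$\int_{\mathbb R_+^n}\exp\Big(n+\frac{s+s'}2-\sum_i\frac{x_i}2\Big(\frac1{m_i}+\frac1{m_i'}\Big)\Big)dx=\hat Ze^{s+s'}\prod_i\sqrt{1-z_i^2}.$$
The cell is heavy and $s,s'\le L^2$. Hence $\sum z_i^2=O(L^2)$ and $\sum z_i=O(L^{5/2})$.

Now work at the point given by (16). Put $e=\Pi'y\in F$ and $Y_1=\alpha^{-1/2}e$. By (4), $|Y_1-P_FY|\lesssim\beta$. Thus $|\langle w_i,Y_1\rangle|\lesssim L^{-1/2}$ on $B$, and
$$|T(Y_1)-T(P_FY)|\lesssim L^{-1}\sqrt n\,\beta\le L.$$
It remains to compare
$$\alpha^3T(Y_1)=\sum_Bm_i^3\langle v_i,e\rangle^3\qquad\text{with}\qquad\alpha'^3T'(Y')=\sum_{B'}m_i'^3\langle v_i,e\rangle^3.$$
Every term is $\tilde O((\alpha^3+\alpha'^3)L^{-3/2})$ in absolute value. At most $2L^2$ indices occur in only one sum. For a common index, the two terms differ by at most $6z_i$ times the same bound. Therefore
$$\alpha'^3D'\le\tilde O(\varrho)\,\alpha^3D+\tilde O(L)(\alpha^3+\alpha'^3).$$
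Since $D,D'>KL$, this gives (17).

*Counting bits.* By (7), there are $O(\ell)$ narrow states. By (7) and (17), each run of consecutive wide states has length $O(\ell)$. A menu step or a choice of centre costs $O(\ell^2)$ bits. A cubic step or an activation costs $\tilde O(L)$ bits. So every heavy partial transcript has $\tilde O(K^{2/5}L)\le L_1/4$ bits.

Apart from list failures, a point therefore either stops with a heavy transcript or enters a non-heavy cell within $L_1/2$ bits. Those cells have total volume at most $2^{L_1/2+1}e^{-L_1}Z$. ∎

### B.9 Theorem 9

For any guess $\hat Z$, the expected weighted measure produced by Algorithm 2 is at most Lebesgue measure on $\mathcal A$. This is because distinct complete transcripts have disjoint cells.

Suppose that $\hat Z\in[Z,4Z]$. A stop at line 2 has $\log\Lambda\le\log\hat Z+L_2+1$, by (3). At a heavy stop at line 4, good pairs have $\log\Lambda\le\log Z+\tilde O(L_2)$, by Lemma 6. Neither kind is truncated. By Lemmas 3 and 8, the mean weight is $(1-e^{-\Omega(\ell^2)})Z$.

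Try $\hat Z=1,\frac12,\frac14,\dots$ for at most $O(n\ell)$ values, averaging $e^{2KL_2}$ weights for each. By Chebyshev's inequality, w.h.p. every average is within $e^{-\ell^2}\hat Z$ of its mean. Stop when the average is at least $\hat Z/3$. Guesses above $4Z$ are rejected, and the guess in $[Z,2Z)$ is accepted if it is reached. So we stop with $\hat Z\in[Z,4Z]$.

The last average estimates $Z$, and rejection sampling with the weights samples from $\mathcal A$. Both have error $e^{-\Omega(\ell^2)}$, and the time is $e^{O(K^3n^{1/3})}$. Lemma 1 transfers both results to $\mathcal K$. ∎

### B.10 Theorem 10

This proof uses only Lemma 1 and its map (6), and we reassign the other symbols.

Let $a$ be a random vector in $\mathbb R^k$ with mean zero and identity covariance. Assume that $\Pr(|\langle a,\theta\rangle|>t)\le Ce^{-t/C}$ for unit $\theta$. Put $M_j(\theta)=\mathbb E\langle a,\theta\rangle^j$, $\ell=2\lceil\log k\rceil$ and $r=k^{-1/2}\ell^{-4}$. We use two settings.

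| Setting | Extra assumption | $n$ | Objective $\phi$ | Scale $G$ |
|---|---|---|---|---|
| A | none | $k^3\ell^{20}$ | $\sqrt k\,M_3/3$ | $k\ell^8$ |
| B | $a$ is symmetric | $k^4\ell^{20}$ | $kM_4/4$ | $k\ell^4$ |

We first show that either task, in dimension $n-1$, determines the maximum of $\phi$ on the unit sphere within any fixed additive error.

*The simplex.* Draw $n$ independent copies of $a$. In setting B, draw $n/2$ copies and add their negatives. The event $|a|>\sqrt k\,\ell^2$ has probability $e^{-\Omega(\ell^2)}$, so we may truncate there.

Apply Bernstein's inequality on a net of size $e^{O(k\ell)}$. With probability $1-o(1)$, for $j\le6$ and all unit $\theta$, the empirical moment $\hat M_j(\theta)$ differs from $M_j(\theta)$ by
$$O\big(\sqrt{k\ell/n}+k^{1+j/2}\ell^{2j+1}/n\big).$$
Centre and whiten the sample, and call the result $a_1,\dots,a_n$. The affine map used is within $O(1/k)$ of the identity in setting A, and within $O(k^{-3/2})$ in setting B. Afterwards $\hat M_1=0$ and $\hat M_2=1$, and:

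- in setting A, $\hat M_3=M_3+o(k^{-1/2})$ and $\hat M_4=O(1)$;
- in setting B, the odd moments vanish, $\hat M_4=M_4+o(1/k)$ and $\hat M_6=O(1)$.

The matrix with rows $a_i/\sqrt n$ has orthonormal columns in $\mathbf 1^\perp$. Complete them to an orthonormal basis of $\mathbf 1^\perp$, and let $b_i$ be the rows of the added columns. Put
$$v_i=(a_i/r,\ n^{-3}b_i)\in\mathbb R^{n-1}.$$
This simplex contains a ball of radius $n^{-4}$ about the origin. Its largest vertex norm lies between $\sqrt k/r$ and $n$. It is therefore $n^{O(1)}$-conditioned. Rounding the coordinates to precision $n^{-10}$ affects none of the estimates below.

*Half-spaces.* Fix a unit $\theta\in\mathbb R^k$ and put $c_i=\langle a_i,\theta\rangle$. With independent standard exponentials $E_i$, the fraction of the simplex in $\{\sum x_ic_i\ge r\}$ is
$$P_\theta=\Pr\Big(\sum E_i(c_i-r)\ge0\Big).$$
Let $\Psi(t)=\frac1n\sum\log(1-t(c_i-r))$. Then $\log P_\theta=-n\max\Psi\pm O(\ell)$. The upper bound is Chernoff's. For the lower bound, tilt by the maximizer. The sum becomes centred and log-concave, so it lies in $[0,1]$ with probability at least $n^{-O(1)}$, by the density bound in (F2).

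Since $r\max|c_i|=o(1)$, Taylor's formula applies on $[0,2r]$. By concavity, this interval contains the maximizer. We obtain
$$\max\Psi=\frac{r^2}2-\frac{r^3}3\hat M_3+O(r^4)\quad\text{(A)},\qquad\max\Psi=\frac{r^2}2+r^4\Big(\frac12-\frac{\hat M_4}4\Big)+O(r^6)\quad\text{(B)}.$$
In both settings, uniformly in $\theta$,
$$\log P_\theta=c_0+G(\phi(\theta)+o(1))$$
for a known number $c_0$. This remains true if $r$ is changed by a factor $1\pm n^{-2}$.

*The sphere.* Up to null sets, $\mathcal O$ contains each of these half-space sections. Conversely, it is covered by $e^{O(k\ell)}$ sections with threshold $r(1-n^{-2})$, and $k\ell=o(G)$. Hence
$$\log(\mathrm{vol}\,\mathcal O/\mathrm{vol}\,\Delta)=c_0+G(\max\phi+o(1)).$$
This equals $-(\frac12+o(1))nr^2$, so $\mathcal O$ is the smaller part. By Lemma 1, an estimate of $\mathrm{vol}\,\mathcal K$ gives $\max\phi\pm o(1)$.

For sampling, assign to each point the direction $\theta$ of its first $k$ coordinates. Fix $\gamma>0$. The same covering shows that points with $\phi(\theta)\le\max\phi-\gamma$ form an $e^{-\Omega(G)}$ fraction of $\mathcal O$. The map (6) changes $\phi$ by $o(1)$ and distorts measure by at most a polynomial factor. So a uniform point of $\mathcal K$ has $\phi(\theta)\ge\max\phi-2\gamma$ with probability at least $0.95$. For either task, repetition amplifies the success probability.

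*Proof of (a).* Suppose that $\|\mathsf T\|\le1$, and take $k=3N$. For independent standard Gaussians $g,g'\in\mathbb R^N$, put
$$a=\big(g,\ g',\ N^{-1/2}\mathsf T(g,g',\cdot)+g''\big).$$
Here $g''$ is an independent centred Gaussian that makes the last block isotropic. It exists because $\|\mathsf T(\cdot,\cdot,\theta)\|_{\rm F}^2\le N$ for unit $\theta$. The same bound gives the tail condition.

Directly, $M_3(\theta_1,\theta_2,\theta_3)=6N^{-1/2}\mathsf T(\theta_1,\theta_2,\theta_3)$. So in setting A we have $\max\phi=\frac23\|\mathsf T\|$. We thus obtain $\|\mathsf T\|$ within any fixed additive error, from a simplex of dimension $N^{3+o(1)}$.

For a relative error, start from $\mathsf T/\|\mathsf T\|_{\rm F}$. Double the tensor while the estimate of its norm is below $\frac13$. This ends after $O(\log N)$ rounds, with the norm between $\frac14$ and $1$.

*Proof of (b).* Combine sparsification [15], the quasi-linear PCP theorem [8] and the standard reduction to independent set. Under randomized ETH, there are then constants $d_0$ and $\gamma_0>0$ with the following property. Approximating the independence number within a factor $1+\gamma_0$, on $k$-vertex graphs of degree at most $d_0$, takes time $\exp(k^{1-o(1)})$.

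Given such a graph, put $b=1/(2d_0)$. For each edge, add $b$ to one endpoint and subtract $b$ from the other, choosing the orientation independently and uniformly. Let $s_i\in[\frac12,\frac32]$ be one plus the total at vertex $i$.

Let $\chi_i$ be independent symmetric three-valued variables with $\mathbb E\chi_i^2=1$ and $\mathbb E\chi_i^4=(3-3b^2)/\mathbb Es_i^2\in[1,3]$. The vector with coordinates $\sqrt{s_i}\,\chi_i$ is symmetric, isotropic and subgaussian. With $p_i=\theta_i^2$ and adjacency matrix $A$,
$$M_4(\theta)=3-3b^2\,p^T(I+A)p.$$
By the Motzkin–Straus theorem [20], the minimum of $p^T(I+A)p$ over probability vectors is $1/\iota$, where $\iota$ is the independence number. Setting B therefore gives $k/\iota\ge1$ within any fixed additive error, in time $\exp(k^{4c+o(1)})$. For $c<1/4$, this contradicts randomized ETH. ∎
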